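# A Soft Conditioning Approach to Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In regression, one can compete with the best of many predictors, or with the best sparse combination of many features, at a known optimal cost and without conditions on the design. For a value function observed through isolated transitions, there is no empirical risk to minimize, and these results do not apply. We introduce Jeffrey-TD, a multiplicative update driven by the temporal difference, and prove an oracle inequality for arbitrary classes of bounded functions. On-policy, its leading constant is arbitrarily close to $1/(1-\gamma^2)$. For model selection and for convex, linear and sparse approximation, its remainder is a regression rate for $(1-\gamma)n$ samples. In particular, the minimax squared error for a $k$-sparse value function with $p\ge n$ features is of order $r_{\max}^2k\ln(p/k)/((1-\gamma)^3n)$, with no assumption on the Gram matrix, on mixing, or on closure under the Bellman operator. Off-policy, if one transition inflates the sampling distribution by a factor of at most $C$, the optimal leading constant is $1/(1-C\gamma^2)$. No finite constant is possible when $C\gamma^2\ge1$.

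## 1. Introduction

Evaluating a policy from sampled transitions is a basic step of reinforcement learning. When the state space is large, the value function has to be approximated, and it is rarely known in advance which approximation will work. One would like to supply a rich collection of features or candidate functions and let the data choose.

Geist et al. (2012) studied this problem when features outnumber samples. Their algorithm, Dantzig-LSTD (D-LSTD), solves the linear system of LSTD (Bradtke & Barto, 1996) up to a residual that grows only logarithmically with the number of features. They left two questions open. Does the error on the value function itself enjoy the same dependency? And how can one choose among estimates, when there is no risk to cross-validate? Both ask how much of the theory of regression carries over to temporal difference learning.

This paper gives a sharp answer. We propose Jeffrey-TD (J-TD, Sec. 3), which keeps a distribution over candidate functions and conditions it on the bootstrapped target, treated as uncertain evidence. Theorem 1 bounds its prediction error for any prior, so the class need not be linear or convex. Corollary 3 specializes the bound to model selection and to convex, sparse and linear approximation. In Sec. 4 we return to the two questions above and treat data from a single trajectory. In Sec. 5 we show that the rate, the leading constant and the tolerated off-policy mismatch are all optimal.

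## 2. Setting and Related Work

Consider a Markov reward process (MRP) with a finite state space $S$ of arbitrary size, transition matrix $P$, rewards $|r(s)|\le r_{\max}$ and discount factor $\gamma\in(0,1)$. Its value function solves $V=r+\gamma PV$ and is bounded by $V_{\max}=r_{\max}/(1-\gamma)$.

We observe $n$ independent transitions $(s_t,r_t,s'_t)$, with $s_t\sim\mu$, $r_t=r(s_t)$ and $s'_t\sim P(\cdot|s_t)$. Neither $P$ nor $\mu$ is known. Errors are measured by $\|f\|_\mu^2=\sum_s\mu(s)f(s)^2$. Throughout, $C\ge1$ is a number such that
$$\mu P\le C\mu\quad\text{componentwise}.$$
The *on-policy* case, where $\mu$ is stationary, is $C=1$. A discounted occupancy measure of the chain satisfies the condition with $C=1/\gamma$.

### 2.1. LSTD

Let $\Phi$ be a matrix of $p$ features, with rows $\phi(s)^\top$. LSTD solves $\tilde A\theta=\tilde b$, where
$$\tilde A=\frac1n\sum_t\phi(s_t)\big(\phi(s_t)-\gamma\phi(s'_t)\big)^\top,\qquad \tilde b=\frac1n\sum_t\phi(s_t)r_t .$$
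D-LSTD returns a vector $\theta_{d,\lambda}$ of minimal $\ell_1$-norm subject to $\|\tilde A\theta-\tilde b\|_\infty\le\lambda$. Write $A=\mathbb E\tilde A$ and $b=\mathbb E\tilde b$. On-policy, the solution of $A\theta^*=b$ satisfies (Tsitsiklis & Van Roy, 1997; 1999)
$$\|\Phi\theta^*-V\|_\mu^2\le\frac1{1-\gamma^2}\min_\theta\|\Phi\theta-V\|_\mu^2. \tag{1}$$
The proof relies on the projection being non-expansive. This fails for non-convex sets, such as sparse vectors or a finite list of candidates. With nonlinear approximation, TD can even diverge on-policy (Tsitsiklis & Van Roy, 1997). We seek a finite sample version of Eq. 1 for arbitrary classes.

### 2.2. Related Work

For a fixed linear space, Lazaric et al. (2012) bound the squared estimation error of LSTD by a term of order $r_{\max}^2p/((1-\gamma)^4n)$, divided by the smallest eigenvalue of the Gram matrix. The tabular dependency on $1/(1-\gamma)$ is cubic (Azar et al., 2013). Duan et al. (2021) obtain cubic rates for kernel LSTD when the eigenfunctions are uniformly bounded, and Li et al. (2023) conjecture that the tabular dependency is the minimax one for linear features. Mou et al. (2023) and Amortila et al. (2023) identify optimal approximation factors for linear spaces.

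For sparse approximation, Ghavamzadeh et al. (2011) bound the in-sample error of LASSO-TD (Kolter & Ng, 2009), with fast rates under a condition on the Gram matrix. Geist et al. (2012) and Pires & Szepesvári (2012) control the residual of the linear system. Hao et al. (2021) assume that the transition model itself is sparse.

For model selection, Farahmand & Szepesvári (2011) estimate the Bellman error of each candidate through an auxiliary regression, whose accuracy enters their bound. Xie & Jiang (2021) avoid this regression with a tournament, under a stronger coverage condition than ours and with a slower rate. Van der Laan et al. (2026) prove finite sample oracle inequalities for tournaments in off-policy evaluation.

Our tools come from supervised and online learning. The update applies Jeffrey's rule of conditioning (Jeffrey, 1965), and has the form of the universal portfolio (Cover, 1991) and of Soft-Bayes (Orseau et al., 2017). Averaging successive posteriors follows Yang & Barron (1999). The benchmark rates and the sparsity prior come from the theory of aggregation (Tsybakov, 2003; Rigollet & Tsybakov, 2011). The logarithmic loss has been used in fitted Q-iteration by Ayoub et al. (2024), under closure by the Bellman operator. The new step here is Lemma 2, which makes these tools compatible with a bootstrapped target.

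## 3. Jeffrey-TD

Fix a bound $B\ge V_{\max}$ and a prior distribution $\pi$ on functions $f:S\to[-B,B]$. Choose $\rho\in(0,1/3]$ and set $W=B/\rho$. Starting from $\pi_1=\pi$, J-TD computes at step $t$ the posterior mean $V_t=\mathbb E_{f\sim\pi_t}[f]$ and its temporal difference
$$d_t=r_t+\gamma V_t(s'_t)-V_t(s_t).$$
It then updates
$$\pi_{t+1}(df)=\Big(1+\frac{x_t(f)}2\Big)\pi_t(df),\qquad x_t(f)=\frac{\big(f(s_t)-V_t(s_t)\big)\,d_t}{W^2-V_t(s_t)^2}. \tag{2}$$
The output is $\hat V=\frac1n\sum_{t=1}^nV_t$.

Since $|r_t+\gamma V_t(s'_t)|\le B$, we have $|x_t|\le1/2$. Moreover $x_t$ has mean zero under $\pi_t$. Hence $\pi_{t+1}$ is a probability distribution without any normalization.

To interpret Eq. 2, read $f(s_t)/W$ as the mean of a random sign. Jeffrey's rule averages the two posteriors that would follow from observing this sign. If the averaging weights have mean $(r_t+\gamma V_t(s'_t))/W$, the result is $(1+x_t)\pi_t$. We take half of this step in order to obtain deviation bounds.

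### 3.1. A Finite Sample Analysis

Define
$$\gamma_\rho=\frac{\gamma^2}{1-(1-\gamma)\rho^2},\qquad \kappa=1-C\gamma_\rho .$$
As $\rho\to0$, $\kappa$ tends to $1-C\gamma^2$. For a distribution $q$ on functions bounded by $B$, write $f_q=\mathbb E_{f\sim q}[f]$ and $\tau_q^2=\max_s\operatorname{Var}_{f\sim q}f(s)$.

**Theorem 1.** *Assume that $\kappa>0$. For any $q$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\kappa\,\|\hat V-V\|_\mu^2\le\mathcal A(q)+\frac{4B^2}{\rho^2n}\Big(\mathrm{KL}(q\|\pi)+2\ln\frac1\delta\Big),$$
*where*
$$\mathcal A(q)=\min\Big\{\frac{\mathbb E_{f\sim q}\|f-V\|_\mu^2}{1-\rho^2},\ \ (1+8\rho^2)\|f_q-V\|_\mu^2+2(1-\gamma)\tau_q^2\Big\}.$$

The proof uses the relative entropy between two signs with means $a,a'\in(-1,1)$,
$$\mathrm{kl}(a,a')=\frac{1+a}2\ln\frac{1+a}{1+a'}+\frac{1-a}2\ln\frac{1-a}{1-a'}.$$
Taylor's formula in the first argument gives
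$$\mathrm{kl}(a,a')=(a-a')^2\int_0^1\frac{(1-\beta)\,d\beta}{1-(a'+\beta(a-a'))^2}. \tag{3}$$
Thus $\mathrm{kl}(a,a')\ge\frac12(a-a')^2$, and $\mathrm{kl}(a,a')\le\frac{(a-a')^2}{2(1-\rho^2)}$ when $|a|,|a'|\le\rho$.

**Lemma 2.** *Let $u,y,z\in[-\rho,\rho]$ and $L(g)=1+\frac{(g-u)(y-u)}{1-u^2}$.*

*(i) For every $g\in[-\rho,\rho]$,*
$$\ln L(g)\ge\mathrm{kl}(z,u)-\mathrm{kl}(z,g)-\mathrm{kl}(z,y).$$

*(ii) If $g$ is a random variable in $[-\rho,\rho]$ with mean $m$ and variance $\tau^2$, then*
$$\mathbb E\ln L(g)\ge\mathrm{kl}(z,u)-\mathrm{kl}(z,m)-\mathrm{kl}(z,y)-3\tau^2(z-m)^2.$$

*(iii) If $|a|,|a'|\le\rho$ and $|c|\le(1-\gamma)\rho$, then*
$$\mathrm{kl}(c+\gamma a,\,c+\gamma a')\le\gamma_\rho\,\mathrm{kl}(a,a').$$

*Proof.* (i) Expanding the products shows that
$$2L(g)=\frac{(1+g)(1+y)}{1+u}+\frac{(1-g)(1-y)}{1-u}.$$
There is therefore a number $w_g\in(-1,1)$ such that, for both choices of sign,
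$$L(g)=\frac{1\pm g}{1\pm u}\cdot\frac{1\pm y}{1\pm w_g}.$$
Take logarithms and average the two equalities with weights $(1\pm z)/2$. This gives
$$\ln L(g)=\mathrm{kl}(z,u)-\mathrm{kl}(z,g)-\mathrm{kl}(z,y)+\mathrm{kl}(z,w_g), \tag{4}$$
and the last term is nonnegative.

(ii) Let $Q(g)=(1-u^2)L(g)=1+gy-u(g+y)$. This is affine in each of $g,y,u$, and checking the vertices of the cube gives $1-\rho^2\le Q\le1+3\rho^2$. The second derivative of $\ln L$ is $-(y-u)^2/Q^2$, so
$$\mathbb E\ln L(g)\ge\ln L(m)-\frac{\tau^2(y-u)^2}{2(1-\rho^2)^2}.$$
The definition of $w_m$ gives $w_m-m=(1-m^2)(y-u)/Q(m)$. For $\rho\le1/3$ we have $(1+3\rho^2)^2/(1-\rho^2)^4\le3$. The subtracted term is thus at most
$$\tfrac32\tau^2(w_m-m)^2\le3\tau^2(w_m-z)^2+3\tau^2(z-m)^2 .$$
Since $3\tau^2\le3\rho^2<1/2$, the first term on the right is at most $\mathrm{kl}(z,w_m)$. Eq. 4 at $g=m$ concludes.

(iii) For $|e|\le\rho$, convexity gives $(c+\gamma e)^2\le(1-\gamma)\rho^2+\gamma e^2$. Hence
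$$1-(c+\gamma e)^2\ge(1-\gamma)(1-\rho^2)+\gamma(1-e^2)\ge\big(1-(1-\gamma)\rho^2\big)(1-e^2).$$
Apply this inside Eq. 3, with $e=a'+\beta(a-a')$. □

*Proof of Theorem 1.* The weight of a candidate can only grow by a limited total amount, whereas a good candidate gains weight as long as $V_t$ is inaccurate. We quantify both facts.

*Total growth.* The product $\prod_t(1+x_t(f)/2)$ is the density of $\pi_{n+1}$ with respect to $\pi$, so it integrates to one. The inequality $\mathbb E_q[h]\le\mathrm{KL}(q\|\pi)+\ln\mathbb E_\pi[e^h]$ gives
$$\mathbb E_{f\sim q}\sum_{t=1}^n\ln\Big(1+\frac{x_t(f)}2\Big)\le K,\qquad K=\mathrm{KL}(q\|\pi). \tag{5}$$

*Concentration.* For $|x|\le1/2$,
$$(1+x/2)^{-1/2}\le1-\tfrac14\ln(1+x).$$
Indeed, the right side minus the left side vanishes at $0$. Its derivative has the sign of $(1+x)^2-(1+x/2)^3=\frac x8(4+2x-x^2)$, which is the sign of $x$.

Let $\mathbb E_t$ be the expectation given the first $t-1$ transitions. Since $1-a\le e^{-a}$, for each $f$ every factor of
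$$Z(f)=\prod_{t=1}^n\big(1+x_t(f)/2\big)^{-1/2}\exp\Big(\tfrac14\,\mathbb E_t\ln(1+x_t(f))\Big)$$
has conditional expectation at most one. By the inequalities of Jensen and Markov, $\mathbb E_q\ln Z\le\ln\mathbb E_qZ\le\ln(1/\delta)$ with probability at least $1-\delta$. On this event, Eq. 5 yields
$$\sum_{t=1}^n\mathbb E_t\,\mathbb E_{f\sim q}\ln(1+x_t(f))\le2K+4\ln\frac1\delta. \tag{6}$$

*Growth in one step.* Put $v=V/W$, $u_t=V_t/W$, and
$$y=\frac{r_t}W+\gamma u_t(s'_t),\qquad z=\frac{r_t}W+\gamma v(s'_t).$$
Then $1+x_t(f)=L(f(s_t)/W)$, with $u=u_t(s_t)$ in Lemma 2. The Bellman equation says that $\mathbb E_t[z\,|\,s_t]=v(s_t)$. The difference $\mathrm{kl}(z,u)-\mathrm{kl}(z,g)$ is affine in $z$, so in its expectation $z$ can be replaced by $v(s_t)$. By Lemma 2(iii) and $\mu P\le C\mu$,
$$\mathbb E_t\,\mathrm{kl}(z,y)\le C\gamma_\rho\,\mathbb E_\mu\mathrm{kl}(v,u_t).$$
Lemma 2(i) now gives
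$$\mathbb E_t\,\mathbb E_q\ln(1+x_t(f))\ge\kappa\,\mathbb E_\mu\mathrm{kl}(v,u_t)-\mathbb E_q\mathbb E_\mu\mathrm{kl}(v,f/W). \tag{7}$$
In the same way, with $m=f_q/W$ and $\sigma^2=\mathbb E(z-v(s_t))^2$, Lemma 2(ii) gives
$$\mathbb E_t\,\mathbb E_q\ln(1+x_t(f))\ge\kappa\,\mathbb E_\mu\mathrm{kl}(v,u_t)-\mathbb E_\mu\mathrm{kl}(v,m)-\frac{3\tau_q^2}{W^2}\big(\|v-m\|_\mu^2+\sigma^2\big). \tag{8}$$

From $z^2\le(1-\gamma)\rho^2+\gamma v(s'_t)^2$ we get
$$\sigma^2=\mathbb Ez^2-\|v\|_\mu^2\le(1-\gamma)\rho^2+(\gamma C-1)\|v\|_\mu^2. \tag{9}$$
As $\kappa>0$ implies $C\gamma^2<1$, this is at most $3(1-\gamma)\rho^2$ when $\gamma\ge1/2$. When $\gamma<1/2$, the same bound follows from $\sigma^2\le\rho^2$.

*Conclusion.* Multiply Eqs. 7 and 8 by $2W^2$. Use the bounds after Eq. 3, together with $\tau_q\le B$, $(1-\rho^2)^{-1}+6\rho^2\le1+8\rho^2$ and $18\rho^2\le2$. This gives
$$2W^2\,\mathbb E_t\,\mathbb E_q\ln(1+x_t(f))\ge\kappa\|V_t-V\|_\mu^2-\mathcal A(q).$$
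Sum over $t$, apply Eq. 6, and use the convexity of $\|\cdot\|_\mu^2$. □

The update was used only to obtain Eq. 5. Theorem 1 therefore holds, with $K$ in place of $\mathrm{KL}(q\|\pi)$, for any functions $V_t$ that are bounded by $B$, depend only on the first $t-1$ transitions, and satisfy Eq. 5 for a constant $K$.

### 3.2. Selection, Sparsity and Linear Features

We state the consequences in the on-policy case. Let $N=(1-\gamma)n$. Table 1 lists four classes. In each one, we keep only the functions bounded by $B$.

| | Class $\mathcal F$ | Remainder $\psi$ |
|---|---|---|
| (a) | $M\ge2$ arbitrary functions | $\frac{\ln M}N$ |
| (b) | their convex hull | $\sqrt{\frac{\ln M}N}+\frac{\ln M}N$ |
| (c) | $\Phi\theta$ with at most $k$ nonzero weights, $1\le k\le p$ | $\frac kN\ln\frac{7p(n+k)}{k^2}$ |
| (d) | $\Phi\theta$ with $\Vert\theta\Vert_2\le D$, where $\Vert\phi(s)\Vert_2\le1$ | $\frac1N\big(1+p\ln(1+\frac{nD^2}{pB^2})\big)$ |

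*Table 1. On-policy remainders in terms of the effective sample size $N$.*

**Corollary 3.** *Let $C=1$. For each row of Table 1, there is an estimator such that, with probability at least $1-\delta$,*
$$\|\hat V-V\|_\mu^2\le\frac{1+11\rho^2}{1-\gamma^2}\min_{f\in\mathcal F}\|f-V\|_\mu^2+\frac{cB^2}{\rho^2}\Big(\psi+\frac{\ln(1/\delta)}N\Big),$$
*where $c$ is a universal constant. In case (c) the estimator does not depend on $k$. The cost per transition is $O(M)$ in case (a) and $O(p^2)$ in case (d).*

*Proof.* On-policy,
$$\kappa=\frac{(1-\gamma)(1+\gamma-\rho^2)}{1-(1-\gamma)\rho^2}\ge(1-\gamma^2)(1-\rho^2).$$
As $(1+8\rho^2)/(1-\rho^2)\le1+11\rho^2$, Theorem 1 gives the stated leading constant. Let $f$ attain the minimum. It remains to choose $\pi$ and $q$.

(a) Take $\pi$ uniform and $q$ the point mass at $f$.

(b) Under $\pi$, draw $j\ge1$ with probability $2^{-j}$ and average $j$ independent uniform draws from the list. Following Maurey's argument, let $q$ be the law of the average of $j$ independent draws from the convex weights of $f$. Then $f_q=f$, $\tau_q^2\le B^2/j$ and $\mathrm{KL}(q\|\pi)\le j\ln(2M)$. Use the second form of $\mathcal A(q)$, with $j=\lceil\sqrt{N/\ln M}\,\rceil$.

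(c) For a set $J$ of features, let $\mathcal H_J$ be the set of functions in their span that are bounded by $B$. It is a convex body in a space of dimension at most $|J|$. Under $\pi$, draw a size $k\le p$ with probability proportional to $2^{-k}$, then a uniform set $J$ of that size, then a uniform element of $\mathcal H_J$.

Suppose that $f\in\mathcal H_J$ with $|J|=k$. Let $q$ be uniform on $(1-\epsilon)f+\epsilon\mathcal H_J$, where $\epsilon=k/(n+k)$. Comparing volumes gives
$$\mathrm{KL}(q\|\pi)\le k\ln2+k\ln\frac{ep}k+k\ln\frac{n+k}k .$$
By convexity, $\mathbb E_{g\sim q}\|g-V\|_\mu^2\le\|f-V\|_\mu^2+4\epsilon B^2$. Use the first form of $\mathcal A(q)$.

(d) We obtain Eq. 5 from the online Newton step (Hazan et al., 2007), with the projection of Luo et al. (2016). Start from $\theta_1=0$ and $G_0=4D^{-2}I$. Let $V_t$ be $\Phi\theta_t$ clipped to $[-B,B]$. Let $\bar\theta_t$ be the projection of $\theta_t$, in the norm defined by $G_{t-1}$, onto the slab $\{\theta:|\phi(s_t)^\top\theta|\le B\}$. Then $\phi(s_t)^\top\bar\theta_t=V_t(s_t)$. Set
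$$g_t=\frac{d_t\,\phi(s_t)}{W^2-V_t(s_t)^2},\qquad G_t=G_{t-1}+\tfrac14g_tg_t^\top,\qquad\theta_{t+1}=\bar\theta_t+G_t^{-1}g_t .$$
Write $f=\Phi\theta$. Then $x_t=x_t(f)=g_t^\top(\theta-\bar\theta_t)$. Since $\theta$ lies in the slab,
$$\|\theta_{t+1}-\theta\|_{G_t}^2\le\|\theta_t-\theta\|_{G_{t-1}}^2-2x_t+\tfrac14x_t^2+g_t^\top G_t^{-1}g_t .$$
We have $g_t^\top G_t^{-1}g_t\le4\ln(\det G_t/\det G_{t-1})$ and $\|g_t\|_2\le1/(4B)$. Also $\ln(1+x/2)\le\frac14(2x-x^2/4)$ for $|x|\le1/2$. Summing over $t$ proves Eq. 5 for the point mass at $f$, with $K=1+p\ln(1+nD^2/(pB^2))$. □

### 3.3. Comparison to Other Algorithms

Suppose that $V$ is a combination of $k$ features and that $n\le p$. With $B=V_{\max}$ and $\rho=1/3$, integrating the bound of case (c) over $\delta$ gives
$$\mathbb E\|\hat V-V\|_\mu^2=O\Big(\frac{r_{\max}^2\,k\ln(ep/k)}{(1-\gamma)^3\,n}\Big). \tag{10}$$
The features may be arbitrarily correlated, and the weights arbitrarily large. Theorem 6 shows that Eq. 10 is the minimax rate. Unlike LASSO-TD and D-LSTD, this estimator sums over all supports, so it does not run in polynomial time. The corresponding estimator in regression has the same drawback (Rigollet & Tsybakov, 2011).

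Case (d) has the per-step cost of recursive LSTD. When $V$ is in the class, its error is cubic in $1/(1-\gamma)$ and involves no eigenvalue of the Gram matrix. Up to a logarithm, this is the minimax dependency conjectured by Li et al. (2023), here for the prediction error in the realizable case.

The usual analysis of LSTD bounds the noise by $V_{\max}$ and loses a factor $(1-\gamma)^{-2}$ when it inverts the Bellman equation. In Eq. 7, signal and noise are handled together, and only the factor $1/\kappa$ is lost.

## 4. Discussion

We now turn to the two questions of Geist et al. (2012), and to the Markov design that they left for future work.

### 4.1. The Number of Features

Eq. 10 shows that, on-policy, the prediction error need not depend polynomially on $p$. By Theorem 1 and the prior of case (c), the same holds whenever $C\gamma^2<1$. For D-LSTD itself, a standard argument (Bickel et al., 2009) combined with Eq. 9 gives a similar conclusion under a compatibility condition.

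**Proposition 4.** *Let $C=1$, $\|\phi(s)\|_\infty\le1$ and $V=\Phi\theta^*$, where $\theta^*$ has support $J$ of size $k\ge1$. Suppose that, for some $\nu>0$, $\|\Phi\Delta\|_\mu^2\ge\nu\|\Delta\|_1^2/k$ whenever $\|\Delta_{J^c}\|_1\le\|\Delta_J\|_1$. Let $\ell=\ln(2p^2/\delta)$ and $\lambda^*=3V_{\max}\sqrt{(1-\gamma)\ell/n}$. If $n\ge32k^2\ell/(\nu(1-\gamma))^2$, then with probability at least $1-2\delta$, for all $\lambda\in[\lambda^*,2\lambda^*]$,*
$$\|\Phi\theta_{d,\lambda}-V\|_\mu\le18V_{\max}\sqrt{\frac{k\ell}{\nu N}},\qquad\|\Phi\theta_{d,\lambda}-V\|_\infty\le\frac{18V_{\max}k}\nu\sqrt{\frac\ell N}.$$

*Proof.* The temporal differences of $V$ are centered given $s_t$ and bounded by $2V_{\max}$. By Eq. 9, their variance is at most $(1-\gamma)V_{\max}^2$. The assumptions imply $\nu\le k$, and hence $\ell\le N$. Bernstein's inequality then gives $\|\tilde A\theta^*-\tilde b\|_\infty\le\lambda^*$. Hoeffding's inequality bounds every entry of $\tilde A-A$ by $\sqrt{8\ell/n}\le\nu(1-\gamma)/(2k)$. Both events hold together with probability at least $1-2\delta$.

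Then $\theta^*$ is feasible, so $\Delta=\theta_{d,\lambda}-\theta^*$ satisfies the cone condition and $\|\tilde A\Delta\|_\infty\le3\lambda^*$. By stationarity,
$$(1-\gamma)\|\Phi\Delta\|_\mu^2\le\Delta^\top A\Delta\le3\lambda^*\|\Delta\|_1+\frac{\nu(1-\gamma)}{2k}\|\Delta\|_1^2 .$$
Both claims follow from $\|\Phi\Delta\|_\infty\le\|\Delta\|_1\le\sqrt{k/\nu}\,\|\Phi\Delta\|_\mu$. □

For an unrestricted sampling distribution, a polynomial dependency on $p$ is unavoidable. This is shown by a variant of the example of Amortila et al. (2020). Take $p=2^d$ states, $\mu$ uniform, and the $p$ Walsh functions as features. They are orthonormal, take values $\pm1$, and span every function. Let all states move to one state $s_0$, whose reward is $\pm(1-\gamma)$, and let the other rewards be zero. Then $V=\pm(\gamma+(1-\gamma)\mathbf 1_{s_0})$ and $\|\theta^*\|_1=1$. If $n\le p/2$, with probability at least $1/2$ no transition starts at $s_0$, and the sign remains unknown. Every estimator thus has $\mathbb E\|\hat V-V\|_\mu^2\ge\gamma^2/2$ for one of the two signs.

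### 4.2. Cross Validation

Case (a) provides a replacement for hold-out validation. Train any $M$ estimators on half of the data, for instance D-LSTD on a grid of values of $\lambda$. Clip them to $[-V_{\max},V_{\max}]$, which cannot increase their errors, and run J-TD on the other half. The resulting mixture competes with the best of the $M$ estimates, at an additive cost of order $V_{\max}^2\ln(M/\delta)/(\rho^2N)$. No auxiliary regression is needed, and no candidate has to be accurate.

The factor $1/(1-\gamma^2)$ multiplies the whole error of the best candidate. Theorem 7 shows that no procedure working with arbitrary candidates can avoid this.

### 4.3. A Single Trajectory

Suppose now that $s'_t=s_{t+1}$, with an arbitrary initial state. We use Eq. 2 with the implicit temporal difference
$$d_t=r_t+\gamma V_{t+1}(s_{t+1})-V_t(s_t).$$
This is a scalar linear equation. Indeed, $r_t+\gamma V_{t+1}(s_{t+1})$ is an affine function of the target $V_t(s_t)+d_t$. It maps $[-B,B]$ into itself, so it has a fixed point there.

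**Proposition 5.** *For any MRP and any $q$, the implicit update satisfies*
$$(1-\gamma_\rho)\,\mathbb E\sum_{t=1}^n(V_t-V)^2(s_t)\le\frac{\mathbb E\sum_{t=1}^n\mathbb E_{f\sim q}(f-V)^2(s_t)+4B^2}{1-\rho^2}+\frac{4B^2}{\rho^2}\mathrm{KL}(q\|\pi).$$

*Proof.* Let $e_t=\mathrm{kl}(v(s_t),u_t(s_t))$. The function $u_t$ is determined by $s_1,\dots,s_t$. Apply parts (i) and (iii) of Lemma 2 as in Eq. 7, now with $y=r_t/W+\gamma u_{t+1}(s_{t+1})$:
$$\mathbb E\ln(1+x_t(f))\ge\mathbb E\big[e_t-\gamma_\rho e_{t+1}-\mathrm{kl}(v(s_t),f(s_t)/W)\big].$$
Sum over $t$ and average over $f\sim q$. Since $1+x\le(1+x/2)^2$, Eq. 5 bounds the left side by $2\,\mathrm{KL}(q\|\pi)$. Use $e_{n+1}\le2\rho^2/(1-\rho^2)$ and multiply by $2W^2$. □

This bound concerns the predictions made along the trajectory. It requires neither stationarity nor mixing.

## 5. Lower Bounds

We return to independent transitions. Sec. 5.1 concerns the remainder, and Sec. 5.2 the leading constant and the off-policy threshold.

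### 5.1. A Lazy Chain

**Theorem 6.** *Let $\gamma\ge1/2$, $1\le k\le p/2$ and $m=\lfloor p/k\rfloor$. For every $n$, there are a state space, a distribution $\mu$ and $p$ features with the following property. For every estimator, some MRP with stationary distribution $\mu$ and a $k$-sparse value function gives*
$$\mathbb E\|\hat V-V\|_\mu^2\ge\frac{V_{\max}^2}{648}\min\Big\{1,\frac{k\ln m}{4(1-\gamma)n}\Big\}.$$

*Proof.* Let $a^2$ be the minimum in the statement. The chain consists of $k$ closed blocks. Each block has input states $\xi\in\{\pm1\}^m$ with reward $0$, and output states $o\in\{\pm1\}$ with reward $r_{\max}o$. Block $i$ has an unknown index $j_i\in\{1,\dots,m\}$.

At each step, the chain stays in place with probability $\gamma$. Otherwise, an input $\xi$ moves to an output of mean $a\xi_{j_i}$, and an output moves to a uniform input. Let $\mu$ give mass $1/(2k)$, spread uniformly, to the inputs of each block, and likewise to its outputs. It is stationary for all choices of indices. Solving the Bellman equation gives
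$$V(o)=\frac{V_{\max}\,o}{1+\gamma},\qquad V(\xi)=c_\gamma V_{\max}\,a\,\xi_{j_i},\qquad c_\gamma=\frac\gamma{(1+\gamma)^2}\ge\frac29 .$$
Let $\phi_{i,j}$ be this function on block $i$ when $j_i=j$, and zero on the other blocks. Add zero features to reach $p$. Then $V=\sum_i\phi_{i,j_i}$.

Draw the indices independently and uniformly. Fix $i$ and condition on the other indices. Comparing with the chain that has $a=0$ in block $i$, the mutual information between $j_i$ and the data is at most
$$n\cdot\frac{1-\gamma}{2k}\cdot a^2\le\frac{\ln m}8 .$$
By Fano's inequality, guessing $j_i$ with error probability below $1/8$ requires information at least $\frac78\ln m-0.38$. This exceeds $\frac18\ln m$ for all $m\ge2$.

Now guess $j_i$ by choosing the feature closest to $\hat V$ on block $i$. Two features of a block are at squared distance $c_\gamma^2V_{\max}^2a^2/k$. A wrong guess implies a squared error of at least a quarter of this on the block. Summing over blocks gives a risk of at least $c_\gamma^2V_{\max}^2a^2/32\ge V_{\max}^2a^2/648$. □

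For $n\le p$, this matches Eq. 10 whenever the latter improves on the trivial bound $V_{\max}^2$. Taking $k=1$ matches case (a) of Table 1. Taking $k=\lfloor p/2\rfloor$ and rescaling the features matches case (d) up to its logarithm, when $D\ge\sqrt p\,V_{\max}$.

### 5.2. A Shift Register

The next construction hides information in a random partition of a large state space, a device also used by Mou et al. (2023) and Foster et al. (2022).

**Theorem 7.** *Let $r_{\max}=1$, $C\ge1$ and $0\le\alpha<\sum_{j\ge0}(C\gamma^2)^j$, where the sum may be infinite. There is $\epsilon_0>0$ such that, for every $n$, there are a state space, a distribution $\mu$ and two functions $f_+,f_-$ bounded by $V_{\max}$ with the following property. For every estimator, some MRP with $\mu P\le C\mu$ gives*
$$\mathbb E\|\hat V-V\|_\mu^2\ge\alpha\min_\pm\|f_\pm-V\|_\mu^2+\epsilon_0 .$$

*Proof.* Fix an integer $H\ge1$ and an even integer $m$. A state $(h,w,i)$ consists of a phase $h\in\{0,\dots,H-1\}$, a word $w\in\{\pm1\}^H$ and a label $i\in\{1,\dots,m\}$. Phases are added modulo $H$. Under $\mu$ the three components are independent, $w$ and $i$ are uniform, and $h$ has probability $\mu_h\propto C^{-h}$.

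The MRP depends on a sign $\eta$ and on a coloring $\chi$ that gives $+1$ to half of the labels and $-1$ to the others. The reward is $c_h\chi(i)$, with $c_h=C^{(h-H)/2}$. At the next step, the phase is $h+1$, the word is $(w_2,\dots,w_H)$ followed by a fresh uniform sign, and the label is uniform among those of color $\eta w_1$.

Under $\mu P$, the word and the label remain uniform, and the three components remain independent. Since $\mu_{h-1}\le C\mu_h$ for every $h$, we have $\mu P\le C\mu$.

The expected reward after $j$ steps is $c_{h+j}\eta w_j$ for $1\le j\le H$, and zero afterwards. Therefore
$$V(h,w,i)=c_h\chi(i)+f_\eta(h,w),\qquad f_\eta(h,w)=\eta\sum_{j=1}^H\gamma^jc_{h+j}w_j .$$
The product $\beta=\mu_hc_h^2$ does not depend on $h$. Keeping only the terms where the phase does not wrap around,
$$\|V-f_\eta\|_\mu^2=H\beta,\qquad\|V\|_\mu^2\ge H\beta\sum_{j=0}^{H-1}\Big(1-\frac jH\Big)(C\gamma^2)^j .$$
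Choose $H$ so that the last sum exceeds $\alpha$, and define $2\epsilon_0=\|V\|_\mu^2-\alpha H\beta>0$. This number does not depend on $m$, $\eta$ or $\chi$.

Draw $\eta$ and $\chi$ uniformly, then the data and an independent test state $s_0\sim\mu$. These contain $2n+1$ labels. Condition on $\eta$ and on all phases, words and colors of the sampled states. The labels are distinct except with probability at most $\binom{2n+1}2\frac2m\le6n^2/m$. When they are distinct, averaging over $\chi$ makes them a uniform tuple of distinct labels. Up to $6n^2/m$ in total variation, we may thus replace them by such a tuple drawn independently of everything else.

In this modified experiment, the data and $s_0$ are independent of $\eta$ and of the color of $s_0$. The value at $s_0$ then has conditional mean zero, so any prediction of it has expected squared error at least $\|V\|_\mu^2$. We may assume $|\hat V|\le V_{\max}$, so that the loss is at most $4V_{\max}^2$. In the original experiment, it follows that
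$$\mathbb E\|\hat V-V\|_\mu^2\ge\|V\|_\mu^2-24V_{\max}^2n^2/m .$$
Taking $m\ge24V_{\max}^2n^2/\epsilon_0$ concludes. □

When $C\gamma^2<1$, Theorem 1 with $\rho$ small attains every leading constant above $1/(1-C\gamma^2)$, with a remainder of order $(\ln M)/n$ for $M$ candidates. Theorem 7 excludes every smaller constant, even for two candidates and an arbitrarily slowly vanishing remainder. When $C\gamma^2\ge1$, it excludes every finite constant.

## 6. Conclusion

We introduced Jeffrey-TD and extended the classical approximation bound for linear TD to arbitrary classes of bounded functions, with a finite sample remainder. On-policy, model selection and high-dimensional sparse estimation from $n$ transitions have the minimax rates of regression from $(1-\gamma)n$ samples of size $V_{\max}$. Off-policy, oracle inequalities in the $\mu$-norm that hold for all state spaces exist exactly when $C\gamma^2<1$, and their optimal leading constant is $1/(1-C\gamma^2)$.

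Some questions remain. The design-free sparse estimator is not computationally efficient, and the linear rate contains a logarithm that may be removable. Beyond the threshold, guarantees require further assumptions or another measure of error. Finally, we have considered policy evaluation only, and have not tested the algorithm empirically.

## References

- Amortila, P., Jiang, N., and Xie, T. A variant of the Wang-Foster-Kakade lower bound for the discounted setting. arXiv, 2020.
- Amortila, P., Jiang, N., and Szepesvári, C. The optimal approximation factors in misspecified off-policy value function estimation. *ICML*, 2023.
- Ayoub, A., et al. Switching the loss reduces the cost in batch reinforcement learning. *ICML*, 2024.
- Azar, M. G., Munos, R., and Kappen, H. J. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
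- Bickel, P., Ritov, Y., and Tsybakov, A. Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics*, 2009.
- Bradtke, S. and Barto, A. Linear least-squares algorithms for temporal difference learning. *Machine Learning*, 1996.
- Cover, T. Universal portfolios. *Mathematical Finance*, 1991.
- Duan, Y., Wang, M., and Wainwright, M. Optimal policy evaluation using kernel-based temporal difference methods. arXiv, 2021.
- Farahmand, A. and Szepesvári, C. Model selection in reinforcement learning. *Machine Learning*, 2011.
- Foster, D., Krishnamurthy, A., Simchi-Levi, D., and Xu, Y. Offline reinforcement learning: fundamental barriers for value function approximation. *COLT*, 2022.
- Geist, M., Scherrer, B., Lazaric, A., and Ghavamzadeh, M. A Dantzig selector approach to temporal difference learning. *ICML*, 2012.
- Ghavamzadeh, M., Lazaric, A., Munos, R., and Hoffman, M. Finite-sample analysis of Lasso-TD. *ICML*, 2011.
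- Hao, B., Duan, Y., Lattimore, T., Szepesvári, C., and Wang, M. Sparse feature selection makes batch reinforcement learning more sample efficient. *ICML*, 2021.
- Hazan, E., Agarwal, A., and Kale, S. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.
- Jeffrey, R. *The Logic of Decision*. McGraw-Hill, 1965.
- Kolter, J. Z. and Ng, A. Regularization and feature selection in least-squares temporal difference learning. *ICML*, 2009.
- Lazaric, A., Ghavamzadeh, M., and Munos, R. Finite-sample analysis of least-squares policy iteration. *JMLR*, 2012.
- Li, G., Wu, W., Chi, Y., Ma, C., Rinaldo, A., and Wei, Y. High-probability sample complexities for policy evaluation with linear function approximation. arXiv:2305.19001, 2023.
- Luo, H., Agarwal, A., Cesa-Bianchi, N., and Langford, J. Efficient second order online learning by sketching. *NIPS*, 2016.
- Mou, W., Pananjady, A., and Wainwright, M. Optimal oracle inequalities for projected fixed-point equations, with applications to policy evaluation. *Mathematics of Operations Research*, 2023.
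- Orseau, L., Lattimore, T., and Legg, S. Soft-Bayes: Prod for mixtures of experts with log-loss. *ALT*, 2017.
- Pires, B. Á. and Szepesvári, C. Statistical linear estimation with penalized estimators: an application to reinforcement learning. *ICML*, 2012.
- Rigollet, P. and Tsybakov, A. Exponential screening and optimal rates of sparse estimation. *Annals of Statistics*, 2011.
- Tsitsiklis, J. and Van Roy, B. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 1997.
- Tsitsiklis, J. and Van Roy, B. Optimal stopping of Markov processes. *IEEE Transactions on Automatic Control*, 1999.
- Tsybakov, A. Optimal rates of aggregation. *COLT*, 2003.
- van der Laan, L., Syrgkanis, V., and Kallus, N. Model selection for off-policy evaluation via Bellman tournaments. arXiv:2610.35748, 2026.
- Xie, T. and Jiang, N. Batch value-function approximation with only realizability. *ICML*, 2021.
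- Yang, Y. and Barron, A. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 1999.
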